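# HOW MANY NEWTON STEPS DOES AN INEXACT PROXIMAL SUBPROBLEM NEED?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hybrid proximal methods for a monotone equation in $R^n$ accept an approximate solution of each subproblem by a relative error test with tolerance $\sigma$. Solodov and Svaiter stated that two Newton iterations pass this test near a regular solution of a semismooth equation. We give a positive definite complementarity problem in $R^4$ for which, at points arbitrarily near the solution and for large proximal parameters, no Newton iterate passes it. We then find the true cost of a subproblem with a large parameter near a regular solution. For deterministic procedures that use values and generalized Jacobians and never return an invalid inclusion, the worst-case number of oracle calls is of order $\min\{n,\ln(1/\sigma)\}$. Without the enlargement of the operator it is of order $\ln(1/\sigma)$ for every $n\ge2$. The constants depend only on a regularity modulus. Finally, we show that two Newton steps per iteration eventually suffice if they are applied, with warm starts, to two oppositely tilted subproblems. For piecewise smooth or semialgebraic equations and almost every direction of tilt, the resulting Fejér monotone method converges Q-superlinearly to a BD-regular, strongly semismooth solution.

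**Key words.** Monotone equation, inexact proximal point method, semismooth Newton method, enlargement, oracle complexity.

## 1 Introduction and Motivation

Let $F:R^n\to R^n$ be monotone and locally Lipschitz-continuous. We are concerned with the equation $F(x)=0$ and with its proximal subproblem at a point $x$,

$$cF(y)+y-x=0,\qquad c>0. \tag{1}$$

The $\varepsilon$-enlargement [3] of $F$ is

$$F^\varepsilon(y)=\{v\mid \langle v-F(z),y-z\rangle\ge-\varepsilon\ \text{ for all } z\}.$$

In the framework of Solodov and Svaiter [15], a triple $(y,v,\varepsilon)$ with $\varepsilon\ge 0$ solves (1) with tolerance $\sigma\in[0,1)$ if

$$v\in F^\varepsilon(y),\qquad \|cv+y-x\|^2+2c\varepsilon\le\sigma^2\left(\|cv\|^2+\|y-x\|^2\right). \tag{2}$$

The inequality in (2) can also be written as

$$\langle v,x-y\rangle-\varepsilon\ge\frac{1-\sigma^2}{2c}\left(\|cv\|^2+\|y-x\|^2\right). \tag{3}$$

The next iterate is the projection

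$$x^+=x-\frac{\langle v,x-y\rangle-\varepsilon}{\|v\|^2}\,v. \tag{4}$$

If solutions exist and the parameters $c$ stay away from zero, the iterates are *Fejér monotone*, meaning that their distance to each solution is nonincreasing, and they converge to a solution [15, Lemma 3 and Theorem 6].

For smooth $F$, one Newton step per subproblem gives superlinear convergence when the Jacobian at the solution is nonsingular [12], or under an error bound [18]. Smoothness fails in a principal application, the natural residual of a complementarity problem with a degenerate solution. The method of [13] covers complementarity problems, but solves a linear complementarity problem at each iteration. Fast methods for nonsmooth monotone equations, such as those of [16, 17], eventually skip the projection and thereby give up the guarantee of Fejér monotonicity.

Section 4 of [15] asserts that nothing need be given up. Call a solution $x^*$ *regular* if $F$ is strongly semismooth at $x^*$ and all matrices in the B-subdifferential $\partial_BF(x^*)$ are nonsingular. The assertion is that, for $x$ near such a solution and $c$ large, the second generalized Newton iterate for (1) satisfies (2).

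There is a reason to doubt this. The solution of (1) is at distance of order $\|x-x^*\|/c$ from $x^*$. After magnification about $x^*$, the subproblem approaches

$$F'(x^*;w)=x-x^*. \tag{5}$$

This is a positively homogeneous nonsmooth equation with an arbitrary right-hand side, and it becomes no easier as $x\to x^*$. We therefore ask how much work (2) really requires near a regular solution.

We give three answers. In Section 3 we show that no number of Newton iterations for (1) suffices in general. The convergence theory in Sections 2 and 3 of [15] is not affected, and we use it. In Section 4 we determine the worst-case cost of one subproblem, up to constants depending on a regularity modulus. The lower bound extends to all deterministic Fejér monotone methods. In Section 5 we obtain a method within the framework (2), (4) that eventually needs two linear systems and three function values per iteration. It converges superlinearly at regular solutions of piecewise smooth and semialgebraic equations, for almost every choice of one auxiliary vector. We know of no earlier Fejér monotone method with this cost and rate at nondifferentiable solutions.

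Several ingredients are borrowed. Cycling of Newton's method for the minimum function, on matrices with a cyclic pattern, is studied in [1]. Our adversaries adapt the resisting oracle for linear equations [10] and the nested intervals familiar from bisection. Averaging within the enlargement is the transportation formula of [4], and removing degeneracy by a generic perturbation goes back to [5].

## 2 The local setting

Throughout, $B(z,r)$ is an open ball. Elements of $\partial_BF(y)$ are positive semidefinite, by monotonicity. Strong semismoothness at a zero $x^*$ implies (see [11] and [6, Section 7.4])

$$F(x^*+d)=F'(x^*;d)+O(\|d\|^2)=Hd+O(\|d\|^2),\qquad H\in\partial_BF(x^*+d). \tag{6}$$

**Definition 1** *For $\kappa>1$, let $\mathcal F(n,\kappa)$ be the class of monotone, locally Lipschitz-continuous maps $F$ on $R^n$ having a zero $x^*$ such that:*

*(a) $F$ is $\kappa$-Lipschitz on $B(x^*,1/\kappa)$, and $G:=F^{-1}$ is defined, single-valued and $\kappa$-Lipschitz on $B(0,1/\kappa)$;*

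*(b) for $y\in B(x^*,1/\kappa)$ and $H\in\partial_BF(y)$, we have $\|H^{-1}\|\le\kappa$ and $\|F(y)-H(y-x^*)\|\le\kappa\|y-x^*\|^2$.*

The invertibility statement in the next lemma is known in greater generality [7]. We include a short proof.

**Lemma 2** *If $F$ has a regular zero, then $F\in\mathcal F(n,\kappa)$ for some $\kappa$.*

**Proof.** By upper semicontinuity of $\partial_BF$, there is a ball $U=B(x^*,r)$ on which $\|H^{-1}\|\le L$ for all $H\in\partial_BF(y)$. With (6), this leaves only the claim about $G$.

For $\mu>0$, the map $F_\mu=F+\mu(\cdot-x^*)$ is a homeomorphism of $R^n$ with Lipschitz inverse $G_\mu$. Almost everywhere on $F_\mu(U)$, the derivative of $G_\mu$ has the form $(H+\mu I)^{-1}$. Its norm is at most $L$, because $\|(H+\mu I)d\|\ge\|Hd\|$. Hence $G_\mu$ is $L$-Lipschitz on every segment in $F_\mu(U)$. A ray from the origin therefore cannot leave $F_\mu(U)$ before distance $r/L$, and $G_\mu$ is $L$-Lipschitz on $B(0,r/L)$.

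Let $\mu\to0$. For $u\in B(0,r/L)$, every cluster point of $G_\mu(u)$ solves $F(y)=u$. If $F(y),F(y')\in B(0,r/L)$, then $\|y-y'\|\le L\|F_\mu(y)-F_\mu(y')\|$ for small $\mu$, and we pass to the limit. ∎

Part 1 below is from [4]. Part 2 rests on the error bound of [14].

**Lemma 3** *1. For points $y_i$ and convex weights $\lambda_i$, put*

$$y=\sum\lambda_iy_i,\quad v=\sum\lambda_iF(y_i),\quad \varepsilon=\sum\lambda_i\langle F(y_i)-v,y_i-y\rangle. \tag{7}$$

*Then $\varepsilon\ge0$ and $v\in F^\varepsilon(y)$.*

*2. Let $F\in\mathcal F(n,\kappa)$, $e:=\|x-x^*\|\le1/\kappa$, $0<\sigma\le1/2$ and $c\ge\kappa/\sigma$. Then (2) implies $\|x-x^*-cv\|\le4\sigma e$.*

**Proof.** For every $z$,

$$0\le\sum\lambda_i\langle F(y_i)-F(z),y_i-z\rangle=\langle v-F(z),y-z\rangle+\varepsilon.$$

This gives the inclusion, and $z=y$ gives $\varepsilon\ge0$.

For part 2, let $z$ solve (1). Then $\|cF(z)\|=\|x-z\|\le e$, so $\|z-x^*\|\le\kappa e/c\le\sigma e$. Put $\Delta^2=\|y-z\|^2+\|cv-cF(z)\|^2$. Since $\langle v-F(z),y-z\rangle\ge-\varepsilon$, the number $\Delta^2$ is at most the left-hand side of the inequality in (2). The pair $(x-y,cv)$ is at distance $\Delta$ from $(x-z,x-z)$. Thus $\Delta\le\sigma(\sqrt2e+\Delta)$, and $\Delta\le2\sqrt2\sigma e$. Finally, $\|x-x^*-cv\|\le\Delta+\|z-x^*\|\le4\sigma e$. ∎

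## 3 Newton iterations for a monotone complementarity problem

Consider the problem $x\ge0$, $Mx\ge0$, $\langle Mx,x\rangle=0$ and its natural residual, where

$$M=\begin{pmatrix}2&0&3&-5\\3&2&0&-5\\0&3&2&-10\\15&15&15&20\end{pmatrix},\qquad F(x)=\min\{x,\alpha Mx\}.$$

We write $\mathbf 1$ for the vector of ones.

**Theorem 4** *For all sufficiently small $\alpha>0$, the map $F$ is strongly monotone and its zero $x^*=0$ is regular. Fix such an $\alpha$, let $c$ be sufficiently large, and let $x=t\mathbf 1$ with any $t>0$. Then the generalized Newton iterates $y^j$ for (1), started at $y^0=x$, satisfy*

$$\langle F(y^j),x-y^j\rangle<0\qquad\text{for all } j\ge1.$$

*Consequently, (2) fails for every $\sigma<1$ at each triple $(y^j,F(y^j),0)$ with $j\geq 1$, and at each average (7) of these iterates.*

**Proof.** With $\xi=\frac52w_4$, we have

$$2\langle Mw,w\rangle=(w_1+\xi)^2+(w_2+\xi)^2+(w_3-\xi)^2+3(w_1+w_2+w_3+\xi)^2+\tfrac52w_4^2.$$

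So $M$ is positive definite, and $x-F(x)=\max\{0,(I-\alpha M)x\}$ is a strict contraction for small $\alpha$. As $F$ is piecewise linear, the first assertion follows.

By homogeneity, take $t=1$. Say that $y$ has *type* $S$ if $\alpha(My)_i<y_i$ for $i\in S$ and $\alpha(My)_i>y_i$ for $i\notin S$. Near such a point $F$ is linear. The Newton step from it leads to the point $w/(\alpha c)$, where

$$(Mw)_i+\frac{w_i}{\alpha c}=1\quad(i\in S),\qquad \frac{w_i}{\alpha}=\frac c{1+c}\quad(i\notin S).$$

As $\alpha\to0$ and $\alpha c\to\infty$, the vector $w$ tends to the solution $\bar w$ of $(M\bar w)_i=1$ for $i\in S$, $\bar w_i=0$ for $i\notin S$. In the absence of ties, the new point therefore has type

$$S'=\{i\in S\mid\bar w_i>0\}\cup\{i\notin S\mid(M\bar w)_i<1\}$$

for small $\alpha$ and large $\alpha c$. Direct substitution gives the following table, in which there are no ties.

| $S$ | $\bar w$ | $M\bar w$ | $S'$ |
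|---|---|---|---|
| $\{1,2,3,4\}$ | $(13,-2,3,-7)/70$ | $(1,1,1,1)$ | $\{1,3\}$ |
| $\{1,3\}$ | $(-1,0,2,0)/4$ | $(4,-3,4,15)/4$ | $\{2,3\}$ |
| $\{2,3\}$ | $(0,2,-1,0)/4$ | $(-3,4,4,15)/4$ | $\{1,2\}$ |
| $\{1,2\}$ | $(2,-1,0,0)/4$ | $(4,4,-3,15)/4$ | $\{1,3\}$ |

For small $\alpha$, the point $\mathbf 1$ has type $\{1,2,3,4\}$. So the iterates enter a cycle of length three.

At each of the four points $y=w/(\alpha c)$ we have $cF(y)=\min\{w/\alpha,Mw\}$. Its components are bounded above, and one tends to $-\infty$ because $\bar w$ has a negative entry. Also $x-y\to\mathbf 1$. Hence $\langle F(y),x-y\rangle<0$, which contradicts (3). For an average (7), the left-hand side of (3) equals $\sum\lambda_j\langle F(y^j),x-y^j\rangle<0$. ∎

The argument in [15] breaks down at the estimate preceding its formula (37). That estimate needs the first Newton iterate to lie in the region of fast convergence around the solution of (1). But this region shrinks with the distance to the kink at $x^*$. Note that the points $y^j$ approximate $x^*$ very well when $c$ is large. It is the directions $F(y^j)$ that are unusable.

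## 4 Complexity analysis of one subproblem

An *oracle call* at $y$ returns $F(y)$ and some $H\in\partial_BF(y)$. A *procedure* receives $n,\kappa,\sigma,c,x$, makes calls chosen deterministically from the previous answers, and may output a triple. It must work for every admissible choice of the matrices $H$.

The inequality in (2) can be checked directly, but the inclusion cannot. Global convergence requires the inclusion to hold even when $F$ has no regular zero. We impose only a weak form of this requirement.

**Definition 5** *A procedure is* safe *if every triple that it outputs satisfies $v\in F^\varepsilon(y)$ whenever $I-F$ is nonexpansive.*

*Let $N(n,\kappa,\sigma)$ be the least $m$ for which some safe procedure has the following property. For every sufficiently large $c$ there is $\rho>0$ such that, whenever $F\in\mathcal F(n,\kappa)$ and $0<\|x-x^*\|\le\rho$, it outputs a triple satisfying (2) within $m$ calls. Define $N_0(n,\kappa,\sigma)$ in the same way, with $\varepsilon=0$ required.*

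We begin with upper bounds. All outputs in the next proof have the form (7), so the inclusion holds for every monotone $F$.

**Proposition 6** *There are $C,\rho_0>0$, depending only on $\kappa$, with the following property. Let $F\in\mathcal F(n,\kappa)$, $0<\sigma\le1/2$, $c\ge32\kappa/\sigma^2$ and $0<\|x-x^*\|\le\rho_0/c$. Then a triple satisfying (2) can be found with $Cn$ calls, and one with $\varepsilon=0$ can be found with $C\ln(1/\sigma)$ calls.*

**Proof.** Take one Newton step $\hat y=x-H^{-1}F(x)$, and put $d=\|x-\hat y\|$ and $u=(x-\hat y)/c$. By Definition 1, $\|\hat y-x^*\|\le\kappa^2\|x-x^*\|^2$. For small $\rho_0$ it follows that $\|F(\hat y)\|\le\|u\|$, and that all points below lie in the balls of Definition 1.

Given $u'$ with $\|u'\|\le3\|u\|$, apply the extragradient method [9] to $F-u'$, starting at $\hat y$, with stepsize $1/(2\kappa)$. Its standard estimate, with $z=G(u')$, reads

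$$\|y^+-z\|^2\le\|y-z\|^2-\frac3{16\kappa^2}\|F(y)-u'\|^2\le\Big(1-\frac3{16\kappa^4}\Big)\|y-z\|^2.$$

So for $0<\eta\le1/2$, we obtain $y$ with $\|F(y)-u'\|\le\eta\|u\|$ in $O(\ln(1/\eta))$ calls.

First take $u'=u$ and $\eta=\sigma/4$. Then $\|y-\hat y\|\le3\kappa\|u\|\le\sigma d/4$, and

$$\|cF(y)+y-x\|\le c\|F(y)-u\|+\|y-\hat y\|\le\sigma d/2\le\sigma\|y-x\|.$$

This proves the claim for $\varepsilon=0$.

For the other claim we enclose $u$ in a simplex. Write $r_i=(F(y_i)-u)/\|u\|$. For $i=1,\dots,n$, choose a unit vector $p_i$ orthogonal to $r_1,\dots,r_{i-1}$, and find $y_i$ with $\|r_i-p_i\|\le1/2$. This takes $O(n)$ calls in total. We have $\|r_i\|\le3/2$ and $|\det(r_1,\dots,r_n)|\ge2^{-n}$. By Cramer's rule and Hadamard's inequality, the coordinates of any vector $h$ in this basis are at most $3^n\|h\|$ in modulus.

With $O(n)$ further calls, find $y_0$ such that

$$\Big\|r_0+\frac1n\sum_{i=1}^nr_i\Big\|\le\frac{3^{-n}}n.$$

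Then $-r_0$ has nonnegative coordinates, so there are convex weights with $\sum_{i=0}^n\lambda_iF(y_i)=u$. Form the triple (7), in which $v=u$. Since $\|r_i\|\le2$, we have $\|y_i-\hat y\|\le4\kappa\|u\|$ and

$$\varepsilon=\sum\lambda_i\langle F(y_i)-u,y_i-\hat y\rangle\le8\kappa\|u\|^2.$$

Finally, $cv+y-x=y-\hat y$. The left-hand side in (2) is thus at most

$$(16\kappa^2/c^2+16\kappa/c)\,d^2\le\sigma^2d^2=\sigma^2\|cv\|^2.\qquad ∎$$

For the last triple, (4) gives $\|x^+-\hat y\|\le12\kappa\|u\|$. Hence, if $\kappa$ is known, the choice $c=\rho_0/(\kappa\|F(x)\|)$ yields a locally Q-quadratic Fejér monotone method on all of $\mathcal F(n,\kappa)$, with $O(n)$ calls per iteration.

The lower bounds come from the following construction.

**Lemma 7** *Let $\kappa>1$, $\delta=(1-1/\kappa)/4$, $r>0$ and $x=(r,0,\dots,0)$. Fix a deterministic rule for choosing $m$ successive queries $y_1,\dots,y_m$, and let $V$ denote the span of the values $F(y_j)$. Consider either of two cases:*

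1. *$m<n/2$ and $K=V$;*
2. *$n\ge2$, $m\geq 1$, and $K$ is the union of the rays $R_+F(y_j)$.*

*Then there are a strongly semismooth $F\in\mathcal F(n,\kappa)$ and admissible answers such that $I-F$ is a strict contraction, no $y_j$ equals $x^*$, $0<\|x-x^*\|\le2r$, and*

$$\operatorname{dist}(x-x^*,K)\ge\tfrac12(\delta/4)^m\|x-x^*\|. \tag{8}$$

*Moreover, each $z\in x^*+V^\perp$ is a zero of some map $\tilde F$ that coincides with $F$ near every $y_j$ and has $I-\tilde F$ nonexpansive.*

**Proof.** Let $b^1,b^2$ be the first two coordinate vectors. We first answer nonzero queries $w_1,\dots,w_m$ consistently with a positively homogeneous map $\Phi$. This map will be piecewise $C^\infty$ off the origin, $\Phi-I$ will be $3\delta$-Lipschitz, and the set $K$ formed from the values $\Phi(w_j)$ will satisfy

$$\operatorname{dist}(b^1,K)\ge(\delta/4)^m/\sqrt2. \tag{9}$$

*Case 1.* We build a linear isometry $U$ on $Y_j=\operatorname{span}\{w_1,\dots,w_j\}$ step by step. If $w_j\notin Y_{j-1}$, let $f\in Y_j$ be a unit vector orthogonal to $Y_{j-1}$. Choose for $Uf$ a unit vector orthogonal to $Y_j+UY_{j-1}+Rb^1$, a space of dimension at most $2j<n$. Let $P_j$ be the orthogonal projection onto $Rw_j$. In all cases, answer with the value $w_j+\delta Uw_j$ and the matrix $I+\delta UP_j$.

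Put $V_j=(I+\delta U)Y_j$. At a step where the space grows, let $b'$ and $f'$ be the components of $b^1$ and $f$ orthogonal to $V_{j-1}$. The vector $Uf$ is orthogonal to $V_{j-1}$, $b'$ and $f'$. Therefore

$$\operatorname{dist}(b^1,V_j)^2=\|b'\|^2-\frac{\langle b',f'\rangle^2}{\|f'\|^2+\delta^2}\ge\frac{\delta^2}{1+\delta^2}\operatorname{dist}(b^1,V_{j-1})^2,$$

and (9) follows.

After the last query, extend $U$ by zero on $Y_m^\perp$. Let $Q_j=I-P_j$ and $\chi(t)=\min\{1,\max\{0,2-t\}\}$. Choose $\eta\in(0,1/2)$ so small that the cones $\|Q_jw\|\le2\eta\|w\|$ belonging to distinct lines $Rw_j$ meet only at the origin. Summing over distinct lines, define

$$\pi(w)=w-\sum_j\chi\Big(\frac{\|Q_jw\|}{\eta\|w\|}\Big)Q_jw,\qquad \pi(0)=0,\qquad\Phi=I+\delta U\pi.$$

The gradient of $\|Q_jw\|/\|w\|$ has norm at most $1/\|w\|$, and $\|I-\chi Q_j\|\le1$. So $\pi$ is $3$-Lipschitz. Since $\pi=P_j$ near $w_j$, all answers were correct for $\Phi$.

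*Case 2.* Write $w=(\omega_1,\dots,\omega_n)$. We take $\Phi(w)=w+\omega_1h(\omega_2/\omega_1)\,b^2$ for $\omega_1>0$, and $\Phi(w)=w$ otherwise. Here $h$ will be piecewise linear, $\delta$-Lipschitz and zero outside $[-1,1]$. Then $\Phi$ is piecewise linear and $\Phi-I$ is $3\delta$-Lipschitz.

Put $l_j=(\delta/4)^j$. We maintain nested intervals $I_j=[a_j-l_j,a_j+l_j]$ on which $h=-a_j$, starting from $a_0=0$ and $h=0$. If $w_j$ has a positive first coordinate, let $t_j$ be its ratio $\omega_2/\omega_1$. Choose $a_j=a_{j-1}\pm2l_j$ so that $I_j$ misses $t_j$, when $t_j$ is defined. This is possible because the two candidate intervals are disjoint. Set $h=-a_j$ on $I_j$ and interpolate linearly on the two remaining parts of $I_{j-1}$. These have length at least $l_{j-1}/2$, so the slopes are at most $\delta$ in modulus.

Answer according to the current $\Phi$, returning the matrix $I$ when $\omega_1\le0$. Later changes occur within $I_j$, so the answers remain correct. At the end, $t+h(t)$ is increasing and equals $\pm l_m$ at the endpoints of $I_m$. Hence $|t_j+h(t_j)|\ge l_m$ whenever $t_j$ is defined. Every $\Phi(w_j)$ thus makes an angle of at least $\arctan l_m$ with $b^1$, which gives (9).

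*Hiding the solution.* We take $F=\Phi\circ\phi$, with $\phi=I$ initially. If a query has $\phi(y_j)=0$, add to $\phi$ a smooth bump that is nonzero at $y_j$ and vanishes near all earlier queries. Then submit $w_j=\phi(y_j)\ne0$ to the construction above, and return its value and its matrix multiplied on the right by $\phi'(y_j)$. Choose the bumps so small that $\phi-I$ and its first two derivatives stay bounded by a prescribed small $\zeta>0$.

The final $\phi$ is a diffeomorphism, $x^*=\phi^{-1}(0)$ is not a query, and $\|x^*\|\le\zeta$. For small $\zeta$, (9) gives (8), and $F-I$ is Lipschitz with constant $4\delta=1-1/\kappa$. This yields monotonicity, Definition 1(a), and the bound on $H^{-1}$.

Each $H\in\partial_BF(y)$ equals $H_0\phi'(y)$ with $H_0\in\partial_B\Phi(\phi(y))$, and homogeneity gives $H_0\phi(y)=\Phi(\phi(y))$. Thus

$$F(y)-H(y-x^*)=H_0\big(\phi(y)-\phi(x^*)-\phi'(y)(y-x^*)\big)$$

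has norm at most $\zeta\|y-x^*\|^2$. So $F\in\mathcal F(n,\kappa)$. The map $\Phi$ is strongly semismooth, by homogeneity at the origin and piecewise smoothness elsewhere. Hence so is $F$.

*The last assertion.* Put $S=I-F$. The quantity

$$\|S(y_j)-z\|^2-\|y_j-z\|^2=\|F(y_j)\|^2-2\langle F(y_j),y_j-z\rangle$$

is the same for all $z\in x^*+V^\perp$, and it is negative at $z=x^*$. So the map that equals $S$ on small balls about the $y_j$ and fixes $z$ is nonexpansive. By Kirszbraun's theorem [8], it has a nonexpansive extension $\tilde S$ to $R^n$. Take $\tilde F=I-\tilde S$. ∎

We can now determine the cost of a subproblem.

**Theorem 8** *For each $\kappa>1$ there are $C_1,C_2>0$ such that, for all $0<\sigma\le1/2$,*

$$C_1\min\{n,\ln(1/\sigma)\}\le N(n,\kappa,\sigma)\le C_2\min\{n,\ln(1/\sigma)\}\qquad(n\ge1),$$

$$C_1\ln(1/\sigma)\le N_0(n,\kappa,\sigma)\le C_2\ln(1/\sigma)\qquad(n\ge2).$$

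**Proof.** The upper bounds are Proposition 6. For the lower bounds, fix a large $c\ge\kappa/\sigma$ and take $2r\le\min\{\rho,1/\kappa\}$.

Suppose a safe procedure succeeds with $m<n/2$ calls, and apply Case 1 of Lemma 7. The procedure outputs the same triple on $F$ and on every $\tilde F$. By safety, $\langle v,y-z\rangle\ge-\varepsilon$ for all $z\in x^*+V^\perp$, so $v\in V$. If $m=0$, then $v=0$, and (3) forces $y=x$, $\varepsilon=0$ and $F(x)=0$, which is false. So $N\ge1$. By (8) and Lemma 3, we also have $8\sigma\ge(\delta/4)^m$. Therefore either $N\ge n/2$, or

$$\ln(1/\sigma)\le\ln8+N\ln(4/\delta)\le N\ln(32/\delta).$$

If $\varepsilon=0$, then $v=F(y)$. Add one call at $y$ and apply Case 2. This gives $8\sigma\ge(\delta/4)^{N_0+1}$, and $N_0\ge N\ge1$ completes the proof. ∎

The obstruction is not peculiar to criterion (2).

**Corollary 9** *Consider a deterministic oracle method whose iterates are Fejér monotone whenever $I-F$ is nonexpansive. For every $\kappa>1$ and $m<n/2$, there are $F\in\mathcal F(n,\kappa)$ and $x^0\neq x^*$, with $\|x^0-x^*\|$ as small as desired, such that every iterate produced within $m$ calls satisfies*

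$$\|x^k-x^*\|\ge\frac12\Big(\frac{1-1/\kappa}{16}\Big)^m\|x^0-x^*\|.$$

**Proof.** Use Case 1 of Lemma 7 with $x^0=x$. Running the method on the maps $\tilde F$ shows that $\|x^k-z\|\le\|x^0-z\|$ for all $z\in x^*+V^\perp$. Hence $x^k-x^0\in V$, and (8) applies. ∎

On the same problems, the plain Newton method converges quadratically from its first step. The cost lies entirely in making sure that no possible solution gets farther away.

## 5 Two tilted Newton steps

Theorem 8 concerns a subproblem solved from scratch. Warm starts do not obviously help, since the direction of the right-hand side of (5) can change at every iteration. We remove this dependence by adding a fixed direction that dominates it. We do so twice, with opposite signs, and average. The tilts cancel, at a cost in $\varepsilon$ that is only quadratic in their size.

**Definition 10** *Let $x^*$ be a regular zero. A unit vector $p$ is* steady *if there is a matrix $H_p$ such that $H_j\to H_p$ whenever*

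$$y_j\to x^*,\qquad F(y_j)/\|F(y_j)\|\to p,\qquad H_j\in\partial_BF(y_j).$$

Such an $H_p$ belongs to $\partial_BF(x^*)$ and is therefore nonsingular. We call $F$ *piecewise smooth* near $x^*$ if it is there a continuous selection of finitely many $C^1$ maps $F_i$.

**Lemma 11** *Let $x^*$ be regular, and let $F$ be piecewise smooth or semialgebraic near $x^*$. Then almost every unit vector is steady. If $F$ is piecewise smooth with Lipschitz-continuous derivatives $F_i'$, then for steady $p$ the convergence in Definition 10 satisfies $\|H_j-H_p\|=O(\|y_j-x^*\|)$, uniformly over such sequences.*

**Proof.** In the piecewise smooth case, each element of $\partial_BF(y)$ is one of the $F_i'(y)$ [6, Section 4.6]. So $\partial_BF(x^*)$ is finite. Let $\bar H$ be a cluster point of a sequence $H_j$ as in Definition 10. By (6), along a subsequence $(y_j-x^*)/\|F(y_j)\|\to\bar H^{-1}p$, and $F'(x^*;\bar H^{-1}p)=p$. The map $F'(x^*;\cdot)$ is injective by Definition 1(a), so $p$ determines $\bar H^{-1}p$. It then determines $\bar H$, unless $p$ lies in the kernel of $H^{-1}-\tilde H^{-1}$ for two distinct $H,\tilde H\in\partial_BF(x^*)$. These kernels are finitely many proper subspaces.

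If $y$ is close to $x^*$ and $F_i'(y)$ is close enough to $H_p$, finiteness forces $F_i'(x^*)=H_p$. This gives the last assertion.

In the semialgebraic case, $G$ is semialgebraic on a small ball $B$ about the origin. It is $C^1$ outside a relatively closed semialgebraic set $Z\subset B$ of dimension less than $n$. Consider

$$\Sigma=\{(t,u)\mid t>0,\ tu\in Z\},\qquad\Gamma=\{(t,u,G'(tu))\mid t>0,\ tu\in B\setminus Z\}.$$

These sets have dimension at most $n$ and $n+1$, respectively. A nonempty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$ [2, Section 2.8]. So the parts of $\overline\Sigma$ and $\overline\Gamma$ in $\{t=0\}$ have dimension at most $n-1$ and $n$.

For almost every $\bar u$, therefore, $(0,\bar u)\notin\overline\Sigma$ and the fibre of $\overline\Gamma$ over $(0,\bar u)$ is finite. This fibre is the cluster set of the bounded continuous function $G'(tu)$ on shrinking half-balls. It is connected, and hence a single matrix. Since $G$ is bi-Lipschitz near the origin, $\partial_BF(G(tu))=\{G'(tu)^{-1}\}$ on small half-balls, and these inverses converge. So $\bar u/\|\bar u\|$ is steady. ∎

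**Algorithm 5.1** *Choose $x^0\in R^n$, $\sigma\in(0,1)$ and a unit vector $p$. Set $y_\pm^{-1}=x^0$ and $k=0$.*

1. *If $F(x^k)=0$,* STOP. *Otherwise set*

$$s_k=\min\{1/3,\|F(x^k)\|^{3/2}\},\qquad\ell_k=\ln(1/s_k),\qquad c_k=\ell_k\|F(x^k)\|/s_k,$$

$$R^k_\pm(y)=F(y)+c_k^{-1}(y-x^k)\mp s_kp.$$

2. **(Newton Steps)** *For each sign, take $H\in\partial_BF(y_\pm^{k-1})$ and compute*

$$y_\pm^k=y_\pm^{k-1}-(H+c_k^{-1}I)^{-1}R^k_\pm(y_\pm^{k-1}).$$

*First safeguard: if the test*

$$c_k\|R^k_\pm(y^k_\pm)\|\le\tfrac\sigma2\|y^k_\pm-x^k\| \tag{10}$$

*fails, improve $y^k_\pm$ by any convergent method for $R^k_\pm=0$ until it holds.*

3. **(Averaging Step)** *Set*

$$y^k=\tfrac12(y^k_++y^k_-),\qquad v^k=\tfrac12\big(F(y^k_+)+F(y^k_-)\big),$$

$$\varepsilon_k=\tfrac14\langle F(y^k_+)-F(y^k_-),y^k_+-y^k_-\rangle+s_k\|v^k\|.$$

*Second safeguard: if this triple violates (2) with $x=x^k$ and $c=c_k$, replace it by any triple satisfying (2).*

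4. **(Projection Step)** *Obtain $x^{k+1}$ from (4), increase $k$ by one, and return to Step 1.*

Both safeguards can be carried out in finitely many inner steps. Indeed, $R^k_\pm$ is continuous and strongly monotone, and its zero differs from $x^k$ because $s_k<\|F(x^k)\|$. So (10) holds near that zero. Similarly, (2) holds for $(y,F(y),0)$ with $y$ near the solution of (1). The algorithm uses no knowledge of $\kappa$.

**Theorem 12** *Let $F$ be monotone and locally Lipschitz-continuous, with at least one zero. Unless Algorithm 5.1 stops at a solution, its iterates are Fejér monotone and converge to a solution $x^*$.*

*Suppose that $x^*$ is regular and that $p$ and $-p$ are steady. Then the safeguards are used only finitely often. Every subsequent iteration needs two Jacobians, two linear systems and three values of $F$, and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*If, in addition, $F$ is piecewise smooth near $x^*$ with Lipschitz-continuous derivatives $F_i'$, then $e_k:=\|x^k-x^*\|$ satisfies $e_{k+1}=O(e_k^{3/2}|\ln e_k|)$.*

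**Proof.** By Lemma 3, $v^k\in F^{\varepsilon_k}(y^k)$, and $c_k>1$. So this is an instance of [15, Algorithm 2.1], and the first assertion follows from the results quoted after (4).

Now let $x^*$ be regular and $k$ large. We write $a_k\asymp b_k$ when both ratios are bounded. By Lemma 2,

$$\|F(x^k)\|\asymp e_k,\qquad s_k\asymp e_k^{3/2},\qquad e_k/c_k\asymp s_k/\ell_k.$$

*Step 1: location of the tilted points.* Let $y=y^k_\pm$, with or without the safeguard, and put $D=\|y-x^*\|$. By (10), $\|R^k_\pm(y)\|\le(D+e_k)/(2c_k)$. Monotonicity gives

$$0\le\langle F(y),y-x^*\rangle\le D\Big(s_k+\frac{e_k-D}{c_k}+\frac{D+e_k}{2c_k}\Big).$$

Thus $D/c_k=O(s_k)$, and so $F(y)=O(s_k)$. Definition 1(a) now gives $D=O(s_k)$. Inserting this into (10), we obtain

$$y^k_\pm-x^*=O(s_k),\qquad F(y^k_\pm)=\pm s_kp+O(s_k/\ell_k). \tag{11}$$

*Step 2: the average is accepted.* The tilts cancel:

$$c_kv^k+y^k-x^k=\tfrac12c_k\big(R^k_+(y^k_+)+R^k_-(y^k_-)\big). \tag{12}$$

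By (10) and (11), this vector has norm at most $(\sigma/2+o(1))e_k$, while $\|y^k-x^k\|=(1+o(1))e_k$. In particular, $c_k\|v^k\|\asymp e_k$. Also $\varepsilon_k=O(s_k^2)$, so that $c_k\varepsilon_k=O(\ell_ks_ke_k)=o(e_k^2)$. Hence (2) holds, and the second safeguard is not used.

The new iterate satisfies $\langle v^k,x^{k+1}-y^k\rangle=\varepsilon_k$. Lemma 3 gives $\langle v^k,x^*-y^k\rangle\le\varepsilon_k-s_k\|v^k\|$. Subtracting, we find $e_{k+1}\ge s_k$; this is the purpose of the last term in $\varepsilon_k$. Since $e_k$ is nonincreasing, it follows that

$$s_{k-1}\le e_k,\qquad s_k=O(s_{k-1}),\qquad\ell_k\asymp\ell_{k-1}. \tag{13}$$

*Step 3: the Newton points are accepted.* We treat the plus sign, the other being identical. Let $y=y^{k-1}_+$, let $H$ be the matrix used there, and let $y'$ be the Newton point. Put

$$q:=F(y)+H(y'-y)=s_kp+c_k^{-1}(x^k-y').$$

Then $R^k_+(y')=F(y')-q$. By (6), (11) and (13), $F(y)-H(y-x^*)=O(s_{k-1}^2)=O(e_k^2)$. Therefore

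$$y'=x^*+H^{-1}q+O(e_k^2), \tag{14}$$

and

$$(H+c_k^{-1}I)(y'-x^*)=s_kp+c_k^{-1}(x^k-x^*)+O(e_k^2).$$

As $\|(H+c_k^{-1}I)^{-1}\|\le\kappa$, the last relation gives $y'-x^*=O(s_k)$. So $q=s_kp+O(s_k/\ell_k)$.

We compare $q$ with $q_0:=\lambda F(y)$, where $\lambda=s_k/s_{k-1}=O(1)$. By (11) and (13), also $q_0=s_kp+O(s_k/\ell_k)$. By (6) and the homogeneity of the directional derivative, $F(x^*+\lambda(y-x^*))=q_0+O(e_k^2)$. Hence

$$G(q_0)=x^*+\lambda(y-x^*)+O(e_k^2)=x^*+H^{-1}q_0+O(e_k^2). \tag{15}$$

Both $q$ and $q_0$ lie in a ball $B_k$ with centre $s_kp$ and radius $O(s_k/\ell_k)$. Let $\theta_k$ be the supremum of $\|\tilde H^{-1}-H^{-1}\|$ over $\tilde H\in\partial_BF(G(u))$ and $u\in B_k$. Steadiness of $p$ and (11) imply $\theta_k\to0$. Under the additional hypothesis of the theorem, Lemma 11 gives $\theta_k=O(s_{k-1})=O(e_k)$.

Since $G'(u)=F'(G(u))^{-1}$ almost everywhere, the map $G-H^{-1}$ is $\theta_k$-Lipschitz on $B_k$. Combining this with (14) and (15), we get

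$$\|y'-G(q)\|=O(e_k^2+\theta_ks_k/\ell_k).$$

Now $F$ is Lipschitz near $x^*$ and $c_k\asymp\ell_ke_k^{-1/2}$. Thus

$$c_k\|R^k_+(y')\|=O(\ell_ke_k^{3/2}+\theta_ke_k)=o(e_k). \tag{16}$$

As $\|y'-x^k\|=(1+o(1))e_k$, the test (10) holds, and the first safeguard is not used. From here on, $\theta_k$ denotes the larger of its values for the two signs.

*Step 4: the rate.* The component of $x^{k+1}-x^*$ orthogonal to $v^k$ equals that of $x^k-x^*-c_kv^k$. Its component along $v^k$ has modulus at most $\|y^k-x^*\|+\varepsilon_k/\|v^k\|$. Moreover, $\varepsilon_k/\|v^k\|=O(\ell_ks_k)$. By (11), (12) and (16),

$$e_{k+1}\le\|c_kv^k+y^k-x^k\|+2\|y^k-x^*\|+\frac{\varepsilon_k}{\|v^k\|}=O(\ell_ke_k^{3/2}+\theta_ke_k).$$

Since $\ell_k\asymp|\ln e_k|$, both rate statements follow. ∎

**Remark 13** *A regular zero is the only zero, so $x^*$ does not depend on $p$. By Lemma 11, a uniformly random $p$ meets the steadiness hypothesis with probability one for piecewise smooth and semialgebraic maps. In particular, let $g$ have a locally Lipschitz-continuous derivative, and suppose that $\min\{x,\alpha g(x)\}$ is monotone and has a BD-regular zero. This is the complementarity setting of [15, Section 4]. The last estimate of Theorem 12 then holds for almost every $p$, without strict complementarity.*

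*There is no conflict with Theorem 8, because the iteration after which the safeguards stop depends on $F$, $p$ and $x^0$. We have not bounded it. Nor do we claim that two Newton steps suffice for strongly semismooth maps without steady directions. For those maps we have the $O(n)$ bound of Proposition 6.*
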